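\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcounter{prgline}
\newenvironment{program}
 {\begin{list}{\arabic{prgline}}{\usecounter{prgline}%
  \setlength{\parsep}{0pt}\setlength{\itemsep}{0pt}%
  \setlength{\labelwidth}{1em}\setlength{\labelsep}{1em}%
  \setlength{\leftmargin}{2em}}}
 {\end{list}}

\newcommand{\xsat}{\textsc{xsat}}
\newcommand{\hamxsat}{\textsc{max hamming xsat}}
\newcommand{\Narrow}{\mathit{Narrow}}
\newcommand{\Splice}{\mathit{Splice}}
\newcommand{\Far}{\mathit{Far}}

\title{A Moore Bound for Max Hamming Exact Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How small can the maximum Hamming distance between the models of an \xsat{} formula be? Call a variable unfrozen if it takes both values among the models. We prove that if all clauses have length at most $k$, where $k\ge3$, and no two models are at distance more than $d$, then the number of unfrozen variables is at most the number of edges in the largest tree of maximum degree $k$ and diameter $d$. The bound is attained for every $k\ge3$ and $d\ge2$. This determines exactly the least possible maximum distance for $f\ge2$ unfrozen variables; it is $2\log_{k-1}f+O(1)$. For a formula with $n$ variables, two models at least that far apart can be found in polynomial time with $n+1$ calls to an \xsat{} solver. The same method gives a tight bound on the affine dimension of the set of models.
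\end{abstract}

\section{Introduction}

Someone who asks for two very different solutions to a problem may want to know beforehand how much difference to expect. A variable that has the same value in all solutions is \emph{frozen} and contributes nothing. Suppose then that many variables are unfrozen, so that each of them can be changed by passing from one solution to another. Must there be two solutions that differ in many variables at once?

For systems of parity equations the answer is yes: two random solutions are expected to differ in half of the unfrozen variables. For 2-\textsc{sat} the answer is no: if we forbid every pair of variables to be true together, then all variables are unfrozen and all distances are at most 2. In this paper we settle the question for \xsat{}, where each clause must contain exactly one true literal. The clause length has to enter the answer, since the models of one long clause are at distance 2 from each other.

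The study of maximum Hamming distance problems goes back to Crescenzi and Rossi \cite{CR}, and exact algorithms were given by Angelsmark and Thapper \cite{AT} and Austrin \emph{et al.}~\cite{ABG}. Dahll\"of \cite{Dahllof} solved \hamxsat{} in time $O(1.8348^n)$ for $n$ variables. Hoi and Stephan \cite{HS} lowered this to $O(1.4983^n)$, and Hoi \emph{et al.}~\cite{HJS} to $O(1.3298^n)$ for clauses of length three. For \xsat{} itself, a recent preprint by Chen \emph{et al.}~\cite{CJZ} gives a subexponential algorithm. The distance has also been used as a parameter, see for instance \cite{FGJ,Kumabe,MMR}. These papers are concerned with computing the answer, and we know of no earlier lower bound on its value for \xsat{} that grows with the number of unfrozen variables. The nearest results in spirit are the quadratic kernel of Fomin \emph{et al.}~\cite{FGJ} for two distant (not necessarily perfect) matchings, and Kleitman's theorem \cite{Kleitman}. The latter bounds the number of points in a subset of the cube with a given diameter, whereas we bound the number of coordinates in use.

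Let all clauses have length at most $k\ge3$, and let $d$ be the maximum Hamming distance. We show that the number of unfrozen variables is at most
\[
E(d)=\begin{cases}
\dfrac{k(k-1)^{t}-k}{k-2}&\text{if } d=2t,\\[2ex]
\dfrac{2(k-1)^{t+1}-k}{k-2}&\text{if } d=2t+1,
\end{cases}
\]
and that equality occurs for every $d\ge2$. For $k=3$ and $d=2,3,4,\ldots$ the values are $3,5,9,13,21,29,\ldots$ The number $E(d)$ counts the edges of a regular tree, as in the Moore bound for graphs \cite{Moore}. Note, however, that we put no restriction on the number of clauses in which a variable occurs. We also show that the number of affinely independent models is at most the number of leaves of the same tree, which is again tight.

The proof is an algorithm. It asks a solver for at most $n+1$ models and then recombines them in polynomial time. It starts from two ideas of Dahll\"of \cite{Dahllof}: two models differ in either zero or two literals of each clause, and when one of the two is known, one may branch on the other. Exchanging a part of the difference between two solutions is also a classical tool for set partitioning \cite{BP}. What we add is a way to branch for both models together while keeping many candidates for each, and a way to convert the resulting bound on models into a bound on variables without any loss.

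Section 2 fixes the notation. Section 3 contains the extremal formulae, the algorithm and the two bounds, and Section 4 lists some open questions.

\section{Preliminaries}

A \emph{literal} is a variable or its negation. A \emph{clause} is a set of literals, derived from distinct variables, and its \emph{length} is the number of these literals. A \emph{formula} $F$ is a set of clauses, and its variables are the $n$ variables occurring in them. An \emph{x-model}, or just \emph{model}, is an assignment that makes exactly one literal of each clause true. Following \cite{Dahllof}, this literal is the \emph{satisfactor} of the clause. Throughout the paper $k\ge3$, every clause has length at most $k$, and
\[ q=k-1\ge2. \]

The \emph{distance} between two models is the number of variables on which they differ. If $F$ has a model, $H(F)$ denotes the largest distance between two (possibly equal) models. For a set $K$ of variables, $M^K$ is the assignment obtained from $M$ by flipping the variables of $K$. For a set $B$ of assignments, $B^K=\{M^K: M\in B\}$.

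Let $W$ be a non-empty set of models. We write $V(W)$ for the set of variables that are not constant on $W$. When $W$ consists of all models of $F$, the members of $V(W)$ are the \emph{unfrozen} variables of $F$. An assignment \emph{respects} $W$ if it agrees with the members of $W$ outside $V(W)$. A clause $w$ divides $W$ into non-empty \emph{classes}, two models being in the same class if they have the same satisfactor in $w$. If there is more than one class, $w$ \emph{splits} $W$.

Now let $|W|\ge2$. A variable is \emph{private} to $M\in W$ if $M$ differs on it from every other member of $W$. For $\rho\ge1$, we call $W$ \emph{$\rho$-private} if there are pairwise disjoint sets $P(M)$, $M\in W$, such that $P(M)$ consists of $\rho$ variables private to $M$. When $|W|\ge3$ no variable can be private to two members, so disjointness is automatic.

The analysis uses the function given by $L(0)=1$ and
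\[ L(m)=q^{\lfloor m/2\rfloor}+q^{\lfloor (m-1)/2\rfloor}\qquad(m\ge1). \]
Thus $L(2t)=kq^{t-1}$ for $t\ge1$ and $L(2t+1)=2q^t$ for $t\ge0$. It has the following properties.
\begin{itemize}
\item[(L1)] $L$ is increasing, and $L(m+2)=qL(m)$ for $m\ge1$.
\item[(L2)] $m+1\le L(m)\le q^m$ for $m\ge0$.
\item[(L3)] $q^i+q^j\ge L(i+j+1)$ for $i,j\ge0$, with equality if $|i-j|\le1$.
\end{itemize}
Here (L1) is immediate. The lower bound in (L2) holds because $L$ is integer-valued and strictly increasing, and the upper bound because $L(m)\le2q^{m-1}$ for $m\ge1$. Property (L3) is the convexity of $i\mapsto q^i$.

The function $E$ of the introduction satisfies $E(0)=0$, $E(1)=1$ and $E(d)=E(d-2)+L(d)$ for $d\ge2$. Hence it is increasing, and
\begin{equation}\label{eq:E}
E(d)=d+\sum_{\rho=1}^{\lfloor d/2\rfloor}\bigl(L(d-2\rho+2)-2\bigr).
\end{equation}

\section{Tight Bounds for \hamxsat}

We begin with the formulae that will turn out to be extremal. Then we show how to get two distant models from a large $\rho$-private set, and after that how to obtain such sets from the unfrozen variables. The dimension is treated last.

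\subsection{Using Trees}

Let $T$ be a tree with at least two edges and maximum degree at most $k$. The formula $F_T$ has one variable for each edge, whose two values stand for the two directions of the edge. For each vertex $z$ that is not a leaf there is a clause, consisting of the literals ``$g$ points away from $z$'' for the edges $g$ at $z$.

\begin{lemma}\label{lem:tree}
The models of $F_T$ correspond one-to-one to the leaves of $T$, and as 0/1 vectors they are affinely independent. All variables are unfrozen, and $H(F_T)$ is the diameter of $T$.
\end{lemma}

\begin{proof}
For a leaf $u$, let $M_u$ direct every edge towards $u$. This is a model. Conversely, take any model, start at a non-leaf and follow outgoing edges. The walk cannot turn back, so it ends in a leaf $u$, whose edge points towards $u$. If at a non-leaf $z$ the edge leading towards $u$ is outgoing, then all other edges at $z$ are incoming, so they point towards $u$ as well. By induction on the distance from $u$, the model is $M_u$.

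The models $M_u$ and $M_{u'}$ differ exactly on the path from $u$ to $u'$, and every edge lies on such a path. Finally, the literal ``the edge at $u$ points to $u$'' is an affine function that is 1 at $M_u$ and 0 at all other models. This gives the affine independence.
\end{proof}

Let $T_0$ be a single vertex and $T_1$ a single edge. For $d\ge2$, obtain $T_d$ from $T_{d-2}$ by attaching new leaves until all the old vertices have degree $k$. Then $T_d$ has diameter $d$, $L(d)$ leaves and $E(d)$ edges.

\subsection{Using Branching on a Set of Models}

A $\rho$-private set need not contain two distant models. Take many disjoint clauses of length two, fix a model, and change it in one clause at a time. The resulting set is 2-private and as large as we please, but all its distances are 4. So we must be prepared to build new models from the given ones.

The helper algorithm $\Narrow$ finds a set $K$ of variables that can be flipped for this purpose. Its input is a set $W$ of at least two models. For a clause $w$, let $e(w)$ be $|W|$ minus the size of a largest class of $W$ with respect to $w$. Two different models have different satisfactors in some clause, so the maximum of $e(w)$ is positive.

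For disjoint non-empty sets $A,B\subseteq W$, say that $w$ is \emph{open for $A$} if it splits $A$ and contains a literal that is true throughout $B$ and false throughout $A$. Being \emph{open for $B$} is defined with the roles exchanged. The counters $a$ and $b$ serve only the analysis.

\begin{program}
\item \textbf{algorithm} $\Narrow(W)$
\item Pick a clause $w$ for which $e(w)$ is maximum
\item Let $A$ be a largest class of $W$ with respect to $w$, and $B$ a largest one among the remaining classes; $a:=1$; $b:=1$
\item \textbf{while} some clause $w$ is open for $A$ or for $B$ \textbf{do}
\item \quad \textbf{if} $w$ is open for $A$ \textbf{then}
\item \qquad $A:=$ a largest class of $A$ with respect to $w$; $a:=a+1$
\item \quad \textbf{else}
\item \qquad $B:=$ a largest class of $B$ with respect to $w$; $b:=b+1$
\item Let $K$ be the set of variables having one value throughout $A$ and the other value throughout $B$
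\item \textbf{return} $(A,B,K)$
\end{program}

Every round shrinks $A$ or $B$, so the loop ends. We need three facts about the outcome.

\begin{lemma}\label{lem:narrow}
Let $N=|W|$, and let $x=|A|$, $y=|B|$, $a$ and $b$ have their final values.
\begin{enumerate}
\item If a model $M$ agrees on $K$ with the members of $A$, or with the members of $B$, then $M^K$ is a model.
\item $|K|\ge a+b$, and at least $a+b-2$ variables of $K$ are private to no member of $W$.
\item We have
\begin{align}
N&\le kq^{a-1}x,\label{eq:one}\\
N&\le q^{a-h}x+hq^by\qquad\text{for } h=1,\ldots,a.\label{eq:two}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Suppose a clause $w$ contains a literal $\ell$ derived from $K$. By symmetry, let $\ell$ be true throughout $B$ and false throughout $A$. As $w$ is not open for $A$, all members of $A$ have the same satisfactor $\ell'\ne\ell$ in $w$. The literal $\ell'$ is false throughout $B$, so it too is derived from $K$. The other literals of $w$ are false throughout $A\cup B$ and are not derived from $K$. Hence one of $\ell,\ell'$ is the satisfactor under $M$, and flipping $K$ replaces it by the other. Clauses with no literal derived from $K$ are unaffected.

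\emph{Part 2.} Each time $A$ is set, in Line 3 or 6, call the common satisfactor of the new $A$ in $w$ an \emph{$A$-pivot}. Define $B$-pivots likewise. An $A$-pivot is true throughout $A$. It is false throughout $B$, whose members share a different satisfactor in $w$. This stays so when the sets shrink. The same holds for $B$-pivots with the roles exchanged, so all $a+b$ pivots are derived from $K$.

The two pivots of Line 3 are different literals of one clause, so their variables differ. A later pivot is not constant on the set being split, while all earlier pivots are constant on that set. Thus the pivots have $a+b$ distinct variables.

For the second claim we may assume $a+b>2$. A clause $w$ used in the loop divides $W$ into at least three classes, so $e(w)\ge2$. By maximality the clause of Line 2 has $e(w)\ge2$ too. Therefore every pivot is false under at least two members of $W$. An $A$-pivot other than the last one is also true under at least two members, since $A$ is split again afterwards, and similarly for $B$. The variables of these $a+b-2$ pivots are private to no member of $W$.

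\emph{Part 3.} Let $e$ be the maximum in Line 2. After Line 3 we have $|A|=N-e\ge N/k$ and $|B|\ge e/q$. A clause that is open for a set divides it into at most $q$ classes, because one of its literals is false throughout the set. So each round keeps at least a fraction $1/q$ of the set it shrinks. This gives (\ref{eq:one}), and also $e\le q^by$.

Moreover, Line 6 removes at most $e$ models. Indeed, a largest class of $W$ with respect to $w$ contains all but at most $e$ members of $W$, and hence of $A$. At the moment when the counter $a$ reaches $h$ we therefore have $|A|\ge N-he$. The remaining rounds give $q^{a-h}x\ge N-he$, and (\ref{eq:two}) follows.
\end{proof}

The choice in Line 2 is what makes (\ref{eq:two}) available for $h>1$. It says that if $B$ starts out small, then $A$ can only shrink slowly. The next lemma shows that this suffices however unevenly the rounds are shared between $A$ and $B$.

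\begin{lemma}\label{lem:arith}
Let $a,b,x,y\ge1$ and $r\ge0$ be integers with $x+y-1\le L(r)$. If $N$ satisfies (\ref{eq:one}) and (\ref{eq:two}), then $N\le L(a+b+r)$.
\end{lemma}

\begin{proof}
Put $i=\lceil\log_qx\rceil$ and $j=\lceil\log_qy\rceil$. We first show that $i+j\le r$. Since $x,y\le L(r)\le q^r$, we have $i,j\le r$, which is enough if $i$ or $j$ is zero. Otherwise (L3) gives
\[ L(r)\ge x+y-1\ge q^{i-1}+q^{j-1}+1>L(i+j-1), \]
and so $r\ge i+j$.

Let $u=a+i$, $v=b+j$, $c=u-v$ and $D=a+b+r$. Then $u+v\le D$, and (\ref{eq:two}) implies
\begin{equation}\label{eq:three}
N\le q^{u-h}+hq^v\qquad\text{for } h=1,\ldots,a.
\end{equation}
There are four cases.
\begin{enumerate}
\item $c\le0$. By (\ref{eq:one}), $N\le kq^{u-1}=L(2u)\le L(D)$.

\item $c\in\{1,2\}$. By (\ref{eq:three}) with $h=1$ and the equality in (L3),
\[ N\le q^{u-1}+q^v=L(u+v)\le L(D). \]

\item $c\ge3$ and $a\ge c$. By (\ref{eq:three}) with $h=c$, (L2) and (L1),
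\[ N\le(c+1)q^v\le L(c)q^v=L(u+v)\le L(D). \]

\item $c\ge3$ and $a<c$. By (\ref{eq:two}) with $h=a$ we have $N\le x+(c-1)q^v$. Here $x\le L(r)\le L(D-2)$, and
\[ (c-1)q^v\le L(c-2)q^v=L(u+v-2)\le L(D-2). \]
As $D\ge2v+c\ge5$, (L1) yields $N\le2L(D-2)\le L(D)$.\qedhere
\end{enumerate}
\end{proof}

We can now recombine models. The algorithm $\Splice$ takes a $\rho$-private set. It makes the surviving models agree on $K$, finds a distant pair recursively, and finally puts the disagreement on $K$ back.

\begin{program}
\item \textbf{algorithm} $\Splice(W)$
\item $(A,B,K):=\Narrow(W)$
\item \textbf{if} $|A|=|B|=1$ \textbf{then return} the two members of $A\cup B$
\item Let $W'$ be the union of those of the sets $A$ and $B^K$ that have at least two members
\item $(M,M'):=\Splice(W')$
\item \textbf{return} $(M^K,M')$
\end{program}

\begin{theorem}\label{thm:splice}
Let $W$ be $\rho$-private. Then $\Splice(W)$ returns two models that respect $W$, and their distance $\delta$ satisfies
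\[ \delta\ge2\rho\qquad\text{and}\qquad |W|\le L(\delta-2\rho+2). \]
\end{theorem}

\begin{proof}
We use induction on $|V(W)|$, with the notation of Lemma \ref{lem:narrow}.

\noindent\textbf{Line 3:} Let $A=\{M\}$ and $B=\{M'\}$. These models belong to $W$ and so respect it. They differ on the $2\rho$ variables of $P(M)\cup P(M')$. By Part 2 of Lemma \ref{lem:narrow} they also differ on $a+b-2$ variables that are not private. Thus $\delta-2\rho+2\ge a+b\ge2$. Lemma \ref{lem:arith} with $x=y=1$ and $r=0$ gives $|W|\le L(a+b)$, as required.

\noindent\textbf{Lines 4--6:} By Part 1 of Lemma \ref{lem:narrow}, $W'$ consists of models. All of them agree on $K$ with the members of $A$, and nothing has been changed outside $K$. Hence $V(W')\subseteq V(W)\setminus K$, where $K$ is a non-empty subset of $V(W)$.

Consider a member $M$ of $W$ that is put into $W'$, flipped or not. It agrees on $K$ with another member of its own set $A$ or $B$, so $P(M)$ is disjoint from $K$. The flip therefore touches none of these sets $P(M)$. It follows that different members of $W$ give different members of $W'$, and that $W'$ is $\rho$-private. At most one member of $A\cup B$ is left out, so $|W'|\ge x+y-1\ge2$.

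By induction, Line 5 gives models $M,M'$ that respect $W'$, at a distance $\delta'\ge2\rho$ such that
\[ x+y-1\le|W'|\le L(r),\qquad\text{where } r=\delta'-2\rho+2. \]
Both agree on $K$ with the members of $A$. So $M^K$ is a model, and its distance from $M'$ is $\delta=\delta'+|K|\ge\delta'+a+b$. As $K$ and $V(W')$ are contained in $V(W)$, both $M^K$ and $M'$ respect $W$. Finally, Lemma \ref{lem:arith} gives
\[ |W|\le L(a+b+r)\le L(\delta-2\rho+2).\qedhere \]
\end{proof}

\subsection{Using a Solver}

The main algorithm $\Far$ has access to an \xsat{} solver, which returns a model whenever there is one. Lines 2--5 are the usual way of finding the frozen variables, see \cite{JLM}. The algorithm then discards models one at a time, always one with the fewest private variables, much as vertices are removed in a smallest-last ordering of a graph \cite{MB}. When every possible deletion would lose many variables, the current set is $\rho$-private for a large $\rho$, and Theorem \ref{thm:splice} applies.

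\begin{program}
\item \textbf{algorithm} $\Far(F)$
\item Ask the solver for a model $M_0$; \textbf{if} there is none \textbf{then return} $\bot$
\item $W:=\{M_0\}$
\item \textbf{for} each variable $p$ \textbf{do}
\item \quad Ask for a model differing from $M_0$ on $p$; if there is one, add it to $W$
\item \textbf{if} $|W|=1$ \textbf{then return} $(M_0,M_0)$
\item \textbf{while} $|W|\ge3$ \textbf{do}
\item \quad Pick $M\in W$ with the fewest private variables
\item \quad \textbf{if} $M$ has a private variable \textbf{then} record the pair $\Splice(W)$
\item \quad $W:=W\setminus\{M\}$
\item Record the pair formed by the two members of $W$
\item \textbf{return} a recorded pair of largest distance
\end{program}

\begin{theorem}\label{thm:far}
Let $F$ be a satisfiable \xsat{} formula with clauses of length at most $k$, where $k\ge3$, and with $f$ unfrozen variables. Then $\Far(F)$ returns two models whose distance $d$ satisfies $f\le E(d)$.
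\end{theorem}

\begin{proof}
After Lines 4--5, $V(W)$ is exactly the set of unfrozen variables. If the algorithm stops in Line 6, then $f=0$ and we are done.

Otherwise, for each size $s\ge3$ that $W$ takes, let $\rho_s$ be the number of private variables of the model picked in Line 8 when $|W|=s$. Deleting this model removes from $V(W)$ exactly its private variables. In Line 11, $|V(W)|$ is the distance of a recorded pair. Hence
\[ f\le d+\sum_{s\ge3}\rho_s=d+\sum_{\rho\ge1}\bigl|\{s\ge3:\rho_s\ge\rho\}\bigr|. \]

Suppose that $\rho_s\ge\rho\ge1$. When $|W|=s$, every member has at least $\rho$ private variables. As $s\ge3$, the set $W$ is $\rho$-private. The pair recorded in Line 9 has distance at most $d$, so Theorem \ref{thm:splice} shows that $2\rho\le d$ and $s\le L(d-2\rho+2)$. The term for $\rho$ in the last sum is therefore zero if $\rho>\lfloor d/2\rfloor$, and at most $L(d-2\rho+2)-2$ otherwise. By (\ref{eq:E}), $f\le E(d)$.
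\end{proof}

This answers the question with which we started.

\begin{theorem}\label{thm:main}
Let $k\ge3$ and $f\ge2$. Among satisfiable \xsat{} formulae with clauses of length at most $k$ and exactly $f$ unfrozen variables, the least value of $H(F)$ is
\[ \min\{d: E(d)\ge f\}=2\log_{k-1}f+O(1), \]
where the implied constant is absolute. In particular, for each $d\ge2$, the largest number of unfrozen variables in a formula with clauses of length at most $k$ and $H(F)\le d$ is $E(d)$.
\end{theorem}

\begin{proof}
Let $d$ be least with $E(d)\ge f$, so that $d\ge2$. Theorem \ref{thm:far} gives $H(F)\ge d$. Conversely, delete leaves from $T_d$ one by one until a tree $T$ with $f$ edges remains. By Lemma \ref{lem:tree}, $F_T$ has $f$ unfrozen variables and $H(F_T)\le d$. The estimate follows from $q^{\lfloor m/2\rfloor}\le E(m)\le4q^{\lfloor m/2\rfloor}$, which holds for all $m\ge1$.
\end{proof}

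It remains to look at the cost of the algorithm.

\begin{theorem}\label{thm:time}
$\Far(F)$ calls the solver at most $n+1$ times, each time on $F$ with at most one variable fixed. The rest of its work takes polynomial time.
\end{theorem}

\begin{proof}
The solver is used only in Lines 2 and 5, and no set of models ever has more than $n+1$ members. The loops of $\Narrow$ and $\Far$ therefore have $O(n)$ rounds, each taking polynomial time. $\Splice$ makes at most one recursive call, and $V(W)$ shrinks with each call, so the depth of the recursion is at most $n$.
\end{proof}

Dahll\"of \cite{Dahllof} also considers the situation where two models at some prescribed distance are enough. In that situation the $n+1$ calls leave only a problem whose size is independent of $n$.

\begin{corollary}
Let $d\ge1$, and let $F$ be satisfiable with clauses of length at most $k$, where $k\ge3$. With $n+1$ solver calls and polynomial further time, one can find either two models at distance at least $d$, or a formula $F'$ with at most $E(d-1)$ variables and $H(F')=H(F)$.
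\end{corollary}

\begin{proof}
Run $\Far(F)$, which also identifies the frozen variables. If the returned distance is less than $d$, at most $E(d-1)$ variables are unfrozen. Delete every clause containing a literal that is true in all models; all variables of such a clause are frozen. From the other clauses, delete the literals that are false in all models. The models of the resulting formula $F'$ are the restrictions of the models of $F$ to the unfrozen variables.
\end{proof}

\subsection{Using Affine Independence}

We have seen that the edges of $T_d$ bound the number of unfrozen variables. Its leaves bound the dimension of the polytope spanned by the models.

\begin{theorem}\label{thm:dim}
Let $F$ be a satisfiable \xsat{} formula with clauses of length at most $k$, where $k\ge3$, and let $H(F)\le d$. Then the affine hull of its models in $\mathbb{R}^n$ has dimension at most $L(d)-1$. For every $d\ge2$ this is attained by $F_{T_d}$.
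\end{theorem}

\begin{proof}
Modify Line 4 of $\Splice$ so that $W'$ is replaced by a maximal affinely independent subset of itself. We claim that, on an affinely independent set $W$ of at least two models, the modified algorithm returns two models that respect $W$ and whose distance $\delta$ satisfies $|W|\le L(\delta)$. The upper bound follows from this claim, the case of a single model being trivial. Tightness is Lemma \ref{lem:tree}.

We again use induction on $|V(W)|$. If $x=y=1$, then $\delta=|K|\ge a+b$, and Lemma \ref{lem:arith} applies with $r=0$.

Otherwise, note that the members of $B$ agree on $K$, so $B^K=B+\tau$ for a fixed vector $\tau$. If $x=1$ or $y=1$, then $W'$ is $B^K$ or $A$, an affinely independent set with $x+y-1$ members. If $x,y\ge2$, then $A\cup B$ lies in $\operatorname{aff}(W')+\mathbb{R}\tau$, whose dimension is at most $|W'|$. Since $A\cup B$ spans dimension $x+y-1$, we have $|W'|\ge x+y-1\ge2$ in both cases.

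As in the proof of Theorem \ref{thm:splice}, $W'$ consists of models that agree on $K$ with the members of $A$, and $V(W')\subseteq V(W)\setminus K$. By induction the recursive call returns two models that respect $W'$, at a distance $\delta'$ with $x+y-1\le L(\delta')$. Line 6 turns them into two models that respect $W$, at distance $\delta\ge\delta'+a+b$. Lemma \ref{lem:arith} with $r=\delta'$ completes the induction.
\end{proof}

\section{Conclusions}

For every bound $k\ge3$ on the clause length, we have determined the smallest maximum Hamming distance that is compatible with a given number $f\ge2$ of unfrozen variables. Two models at least that far apart can be built from the models that one meets anyway when testing which variables are frozen. Formulae made from regular trees are extremal both for the number of unfrozen variables and for the dimension.

We have not shown that these formulae give the only extremal sets of models. Also, for $d\ge3$ they contain variables with both signs. Our upper bounds hold in particular for formulae without negations, that is, for exact covers in which each element lies in at most $k$ sets, but the best possible bounds for that class remain to be found. Finally, one may ask the same question for clauses that demand exactly $j$ true literals, where the difference between two models can meet a clause in more than two literals.

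\end{document}
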